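\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,cite,url}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\imag}{Im}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Cx}{\mathbb{C}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cP}{\mathcal{P}}

\title{\LARGE\bf A Nonlinear Hautus Test with Applications to\\
Data-Driven Control of Right-Invertible Lur'e Systems}
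\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Data-driven designs for Lur'e systems usually ask for a linear gain and a common quadratic Lyapunov function. We determine what is possible without these restrictions. The main result is a Hautus-type test that is necessary and sufficient for global exponential stabilizability of a discrete-time Lur'e system with a right-invertible linear part and a continuous, linearly bounded nonlinearity. For a scalar nonlinearity, right-invertibility only means that the input influences its argument. It follows that Aizerman's conjecture, which is false for stability, is true for stabilizability of such systems, by a feedback that depends on the nonlinearity and may be discontinuous. We also characterize stabilizability and null controllability of continuous, right-invertible conewise linear systems in discrete time. Finally, we characterize the exact or noisy data for which one adaptive controller stabilizes all consistent Lur'e systems. Here these systems are assumed right-invertible, and their nonlinearities have one-sided slopes at zero and at infinity. For exact data the condition is a rank test.
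\end{abstract}

\section{Introduction}

A finite experiment rarely singles out one model. A controller that is certified by data must therefore work for every model that could have produced them, and the data are called informative if such a controller exists \cite{informativity}. For linear systems, a range of design problems of this kind has been reduced to linear matrix inequalities (LMIs) \cite{DePersis,informativity,Slemma,QMI}.

Van Waarde and Camlibel \cite{Finsler} proved a matrix Finsler's lemma and used it in two ways. For linear systems with exact data they obtained a stabilization LMI, and noted that the use of a common quadratic Lyapunov function costs nothing in this case. For Lur'e systems they obtained an LMI that is necessary and sufficient for the existence of a linear gain together with such a Lyapunov function. Related data-based conditions for Lur'e systems can be found in \cite{Luppi,QMI,Noori}. These results decide whether a certificate of a prescribed form exists. If it does not, one is left wondering whether the data or the certificate is to blame.

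To settle this, one first has to know which Lur'e systems can be stabilized at all, and there are reasons to expect no simple answer. Aizerman \cite{Aizerman} conjectured that stability for all linear gains in a sector implies stability for all nonlinearities in that sector. In discrete time this already fails for second-order systems \cite{Heath}. Moreover, controllability of very simple piecewise linear systems is computationally intractable \cite{Blondel}.

The closest positive result is due to Camlibel, Heemels and Schumacher \cite{conewise}. They characterized controllability of \emph{continuous-time} conewise linear systems under a right-invertibility assumption, by passing to a linear system with a constrained input; see \cite{bimodal} for stabilizability in the bimodal case. In continuous time, fast switching allows one to replace the constraint set by its convex hull. This device is not available in discrete time, and non-convexity has been singled out as the obstacle to a discrete-time theory \cite{Heemels}. The best discrete-time counterpart known to us \cite{Yurtseven} covers bimodal single-input systems with at most two zeros.

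In this paper we remove this obstacle. For discrete-time Lur'e systems with a right-invertible linear part, we prove the following.
\begin{enumerate}
\item For every continuous, linearly bounded nonlinearity, global exponential stabilizability is equivalent to a test at the finitely many unstable zeros of the linear part (Theorem~\ref{t:hautus}).
\item The system is stabilizable for each continuous nonlinearity in a sector if and only if it is stabilizable for each linear gain in that sector (Theorem~\ref{t:aizerman}). For continuous conewise linear systems we characterize stabilizability and null controllability, with any number of inputs, modes and zeros (Corollary~\ref{c:conewise}).
\item For sector nonlinearities with one-sided slopes at zero and infinity, one explicit condition on exact or noisy data is necessary and sufficient for the existence of a causal controller that stabilizes all consistent systems (Theorem~\ref{t:data}). No form is prescribed for the controller or for a Lyapunov function.
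\end{enumerate}
The main idea is to replace fast switching by a choice of amplitudes. The contributions of many time windows are rescaled so that each is small compared with their sum, whatever the eigenvalues of the dynamics are. A fixed point argument then shows that the sum of these non-convex contributions has no holes near the origin. These are existence results, and we do not claim an efficient algorithm for computing the controllers.

\emph{Outline}: Section~\ref{sec:recap} reviews the quadratic design and formulates the problem. The nonlinear Hautus test is proven in Section~\ref{sec:hautus}. Section~\ref{sec:bridge} derives its consequences for sectors and conewise linear systems, and Section~\ref{sec:data} treats stabilization from data.

\section{Recap of quadratic design and problem formulation}
\label{sec:recap}

We study the Lur'e system
\begin{equation}
\label{sys}
x(t+1)=Ax(t)+Bu(t)+E\phi(y(t)),\quad y(t)=Cx(t),
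\end{equation}
where $x\in\R^n$, $u\in\R^m$, $y\in\R^\ell$, and all matrices are real. We write $|\cdot|$ for the Euclidean norm and the induced matrix norm, $M^*$ for the conjugate transpose, and $M^+$ for the Moore-Penrose inverse.

The triple $(A,B,C)$ is \emph{right-invertible} if the rational matrix $C(zI-A)^{-1}B$ has full row rank. For $\ell=1$, the case considered in \cite{Finsler}, this says that the transfer function is not identically zero. If it is zero, then no controller has any effect on $y$.

Let $\cS$ be the set of continuous functions of the form $\phi(y)=(\phi_1(y_1),\dots,\phi_\ell(y_\ell))$ that satisfy the sector condition
$$
\phi_i(s)(\phi_i(s)-s)\leq 0\quad\forall s\in\R,\ i=1,\dots,\ell.
$$
Its linear members are $\phi(y)=\Delta y$ with $\Delta\in\cD$, where $\cD$ is the set of diagonal matrices with diagonal entries in $[0,1]$.

\subsection{Quadratic stabilization from data}

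An experiment is performed on \eqref{sys} with known $C$, unknown $(A_s,B_s,E_s)$ and unknown $\phi_s\in\cS$. The matrices $X_-$, $X_+$, $U_-$ and $W_-$ have the columns $x(t)$, $x(t+1)$, $u(t)$ and $\phi_s(Cx(t))$, respectively, for $t=0,\dots,T-1$. We allow process noise during the experiment, so that
$$
X_+=\begin{bmatrix}A_s&B_s&E_s\end{bmatrix}H+D_s,\qquad
H:=\begin{bmatrix}X_-\\U_-\\W_-\end{bmatrix}.
$$
The noise satisfies $D_sD_s^\top\leq\Phi$ for a known $\Phi\geq0$. Exact data correspond to $\Phi=0$. We let $\Sigma$ be the set of all $(A,B,E)$ for which
$$
D:=X_+-\begin{bmatrix}A&B&E\end{bmatrix}H\quad\text{satisfies}\quad DD^\top\leq\Phi.
$$
A function $\phi$ is \emph{consistent} if it maps each column of $CX_-$ to the corresponding column of $W_-$. As in \cite{Slemma,Finsler}, stabilization refers to the closed loop without noise.

For $\ell=1$ and $\Phi=0$, \cite[Thm.~3]{Finsler} characterizes by an LMI the existence of a feedback $u=Kx$ and a quadratic Lyapunov function that serve all $(A,B,E)\in\Sigma$ and all nonlinearities in the sector. This LMI can be infeasible however rich the data are.

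\begin{example}
\label{ex:gap}
Let $e\geq1$ and consider
$$
x_1(t+1)=3x_1(t)+x_2(t)+e\phi(x_2(t)),\quad x_2(t+1)=u(t).
$$
Suppose that $u=K_1x_1+K_2x_2$ is stabilizing for both $\phi(y)=0$ and $\phi(y)=y$. The closed-loop trace $3+K_2$ lies in $(-2,2)$, so $K_2<-1$. The two determinants $3K_2-K_1$ and $3K_2-(1+e)K_1$ lie in $(-1,1)$. The first gives $K_1<-2$, while their difference gives $e|K_1|<2$. Hence no such gain exists.
\end{example}

\subsection{Problem formulation}

Our notion of stability is the global estimate
\begin{equation}
\label{decay}
|x(t)|+|u(t)|\leq c\rho^t|x(0)|\quad\forall t\geq0,
\end{equation}
where $c>0$ and $\rho\in(0,1)$ do not depend on $x(0)$.

\begin{definition}
The system \eqref{sys} is \emph{exponentially stabilizable} if there are $c$ and $\rho$ such that for every $x(0)$ some input sequence achieves \eqref{decay}.
\end{definition}

For the data-driven problem we admit every causal controller $u(t)=\kappa_t(x(0),\dots,x(t))$. Even then, the class $\cS$ is too large to be learned, as the following adversarial argument in the spirit of \cite{XieGuo} shows. Take $x(t+1)=u(t)+3\phi(x(t))$, $x(0)=1$ and any causal controller. At each step, one of the choices $\phi(x(t))\in\{0,x(t)\}$ gives $|x(t+1)|\geq\frac32|x(t)|$. Interpolating these values produces a $\phi\in\cS$ for which the state diverges.

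We therefore let $\cS_0$ consist of those $\phi\in\cS$ for which each ratio $\phi_i(s)/s$ has a limit as $s\downarrow0$, as $s\uparrow0$, as $s\to\infty$ and as $s\to-\infty$. The limits may differ and need not be known. Saturations, dead zones, $\tanh$ and rectifiers belong to $\cS_0$.

\begin{definition}
\label{d:inf}
The data are \emph{informative for stabilization} if there is one causal controller with the following property: for every $(A,B,E)\in\Sigma$ and every consistent $\phi\in\cS_0$, the closed loop satisfies \eqref{decay} for all $x(0)$. The constants $c$ and $\rho$ may depend on $(A,B,E,\phi)$.
\end{definition}

Our problem is to characterize the properties in both definitions. The second will turn out to rest on the first.

\section{The nonlinear Hautus test}
\label{sec:hautus}

In this section $\phi$ is any continuous function on $\R^\ell$, with values of any dimension, such that $|\phi(y)|\leq L|y|$ for all $y$.

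We call $(\lambda,p,\xi)\in\Cx\times\Cx^n\times\Cx^\ell$ a \emph{zero triple} if
$$
p^*A=\lambda p^*+\xi^*C,\qquad p^*B=0,\qquad |p|=1.
$$
The triple is \emph{positive} if it is real and $\lambda>0$. With each zero triple we associate the function
$$
\psi(y):=\xi^*y+p^*E\phi(y).
$$
Its role is explained by the identity
\begin{equation}
\label{mode}
p^*x(t+1)=\lambda\,p^*x(t)+\psi(y(t)),
\end{equation}
which holds along every trajectory of \eqref{sys}.

If $(A,B,C)$ is right-invertible, then $\left[\begin{smallmatrix}A-\lambda I&B\\C&0\end{smallmatrix}\right]$ has full row rank for all but finitely many $\lambda$, the \emph{zeros}. Also $C$ has full row rank, so $\xi^*=p^*(A-\lambda I)C^+$. The zero triples thus form a compact set. So do the positive ones, and this remains true after any restriction on $\lambda$. Our main result is the following.

\begin{theorem}[Nonlinear Hautus test]
\label{t:hautus}
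Let $(A,B,C)$ be right-invertible, and let $\phi$ be continuous with $|\phi(y)|\leq L|y|$. The following statements are equivalent.
\begin{enumerate}
\item[(i)] The system \eqref{sys} is exponentially stabilizable.
\item[(ii)] Some static, possibly discontinuous, feedback $u=\kappa(x)$ achieves \eqref{decay} for all $x(0)$.
\item[(iii)] There is a $\sigma>0$ such that for every $a>0$ and every zero triple with $|\lambda|\geq1$,
\begin{align}
\max_{|y|\leq a}|\psi(y)|&\geq\sigma a,\label{H1}\\
\max_{|y|\leq a}\psi(y)&\geq\sigma a\quad\text{if the triple is positive.}\label{H2}
\end{align}
\end{enumerate}
If (iii) holds, then $c$ and $\rho$ in (i) and (ii) can be chosen to depend only on $A,B,C,E,L$ and $\sigma$.
\end{theorem}

For $\phi=0$, statement (iii) says that $\xi\neq0$ whenever $|\lambda|\geq1$. This is the classical Hautus test.

Before the proof we point out the difficulty. Right-invertibility will let us treat $y$ as a free input. What remains is to solve an equation
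\begin{equation}
\label{sum}
\eta=\sum_{t=0}^{\nu-1}F^t\gamma(y_t)
\end{equation}
for $y_0,\dots,y_{\nu-1}$, where $F$ is a $d\times d$ matrix carrying the unstable zeros and $\gamma$ is nonlinear. For scalar $y$, we must fill $\R^d$ by adding curves. The Shapley-Folkman lemma \cite{Starr,Fradelizi} says that a sum of many sets of comparable size is nearly convex. However, the matrices $F^t$ stretch different directions at different exponential rates, so our sets are not comparable. In addition, a nearly convex set can have holes, and the unstable dynamics amplify any error that is left. The next two lemmas deal with these two issues.

\subsection{Three lemmas}

The first lemma is a simple instance of the radial isotropic position of Barthe and Forster \cite{Barthe,Forster}.

\begin{lemma}
\label{l:balance}
Let $M_1,\dots,M_N\in\R^{d\times d}$ be invertible. There are $a_1,\dots,a_N>0$ and an invertible $S$ such that the matrices $Z_j:=a_jSM_j$ satisfy
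$$
\sum_{j=1}^N Z_jZ_j^\top=I\quad\text{and}\quad|Z_j|^2\leq d/N\ \text{ for all }j.
$$
\end{lemma}

\begin{proof}
For $s\in\R^N$ let $J(s):=\sum_je^{s_j}M_jM_j^\top$. Then
$$
\log\det J(s)\geq d\max_js_j+\min_j\log\det(M_jM_j^\top).
$$
Hence $\log\det J$ is coercive on the hyperplane $\sum_js_j=0$, and has a minimizer $s$ there. At this point the partial derivatives $e^{s_j}\tr(M_j^\top J(s)^{-1}M_j)$ are all equal. Their sum is $d$, so each equals $d/N$. With $a_j:=e^{s_j/2}$ and $S:=J(s)^{-1/2}$ we obtain $\sum_jZ_jZ_j^\top=I$ and $|Z_j|^2\leq\tr(Z_j^\top Z_j)=d/N$.
\end{proof}

The second lemma combines the counting argument behind the Shapley-Folkman lemma with Brouwer's theorem. It shows that for continuous images of convex sets, holes can only occur near the boundary.

\begin{lemma}
\label{l:holes}
For $j=1,\dots,N$, let $\cY_j$ be a nonempty compact convex subset of a Euclidean space, and let $f_j:\cY_j\to\R^d$ be continuous with an image of diameter at most $\delta$. Put $h_j(q):=\max_{v\in\cY_j}q^\top f_j(v)$. If
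\begin{equation}
\label{deep}
\sum_{j=1}^Nh_j(q)>q^\top\eta+d\delta\quad\text{whenever }|q|=1,
\end{equation}
then $\eta=\sum_jf_j(v_j)$ for some $v_j\in\cY_j$.
\end{lemma}

\begin{proof}
By compactness, there is an $\varepsilon>0$ such that \eqref{deep} still holds with $2N\varepsilon$ added to its right-hand side. Choose finite sets $V_j\subseteq\cY_j$ such that $f_j(V_j)$ is $\varepsilon$-dense in $f_j(\cY_j)$. Give each $v\in V_j$ the \emph{score} $q^\top f_j(v)+\theta_{j,v}$, with offsets $\theta_{j,v}\in[0,\varepsilon]$ to be chosen. Let $g_{j,v}(q)\geq0$ be the highest score in $V_j$ minus the score of $v$.

Suppose that for some $q$ there are $d+1$ different indices $j$ for which two points $v_j\neq v_j'$ of $V_j$ have equal scores. Then
$$
q^\top\big(f_j(v_j)-f_j(v_j')\big)=\theta_{j,v_j'}-\theta_{j,v_j}
$$
for these $j$. As $q$ varies, the left-hand sides range over a proper subspace of $\R^{d+1}$. The right-hand sides form a surjective linear function of the offsets. The offsets must therefore lie in one of finitely many proper subspaces. We choose them outside these subspaces, so that at each $q$ ties occur for at most $d$ indices.

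It follows that there is an $\alpha>0$ with the following property. For each $|q|\leq1$, at most $d$ indices $j$ have more than one $v\in V_j$ with $g_{j,v}(q)<\alpha$. Indeed, otherwise we could let $\alpha\to0$ and pass to a subsequence to find a point with ties for $d+1$ indices. Call these at most $d$ indices \emph{exceptional} at $q$.

Define weights $w_{j,v}(q):=\max\{\alpha-g_{j,v}(q),0\}$ and
$$
v_j(q):=\frac{\sum_{v\in V_j}w_{j,v}(q)\,v}{\sum_{v\in V_j}w_{j,v}(q)}\in\cY_j.
$$
The denominator is at least $\alpha$, so $v_j$ is continuous. Let $|q|=1$. If $j$ is not exceptional, then $v_j(q)$ is the point of highest score, and $q^\top f_j(v_j(q))\geq h_j(q)-2\varepsilon$. If $j$ is exceptional, we still have $q^\top f_j(v_j(q))\geq h_j(q)-\delta$.

Consequently, the continuous map $f(q):=\sum_jf_j(v_j(q))-\eta$ satisfies $q^\top f(q)>0$ on the unit sphere. If $f$ had no zero in the unit ball, then $-f/|f|$ would have a fixed point $q$ by Brouwer's theorem. This point would satisfy $|q|=1$ and $q^\top f(q)<0$, which is impossible.
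\end{proof}

The third lemma passes from eigenvectors to arbitrary directions. It is a uniform version of an argument that is familiar from controllability with positive inputs \cite{Brammer,Evans}. Given $F\in\R^{d\times d}$ and $L,\sigma>0$, call a compact set $\cG\subseteq\R^d$ \emph{admissible} if it contains $0$, lies in the ball of radius $L$, and satisfies
\begin{enumerate}
\item[(a)] $\max_{g\in\cG}|q^*g|\geq\sigma|q|$ whenever $q^*F=\lambda q^*$, $\lambda\in\Cx$;
\item[(b)] $\max_{g\in\cG}q^\top g\geq\sigma|q|$ whenever $q$ is real and $q^\top F=\lambda q^\top$, $\lambda>0$.
\end{enumerate}

\begin{lemma}
\label{l:directions}
Let $F$ be invertible. There are an integer $\tau$ and a $\beta>0$, depending only on $F,L,\sigma$, such that
$$
\sum_{t=0}^{\tau-1}\max_{g\in\cG}q^\top F^tg\geq\beta|q|
$$
for all $q\in\R^d$ and all admissible $\cG$.
\end{lemma}

\begin{proof}
If not, then for each $i$ the inequality with $\tau=i$ and $\beta=1/i$ fails for some admissible $\cG_i$ and some unit vector $q_i$. The nonempty compact subsets of a closed ball form a compact space in the Hausdorff metric, and admissibility is preserved under limits. Along a subsequence, $\cG_i$ thus converges to an admissible $\cG$, and $q_i$ converges to a unit vector. All terms of the sum are nonnegative, so this unit vector belongs to
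$$
\mathcal{K}:=\{q\mid q^\top F^tg\leq0\ \ \forall t\geq0,\ g\in\cG\}.
$$
This is a closed convex cone with $F^\top\mathcal{K}\subseteq\mathcal{K}$.

The subspace $\mathcal{K}\cap(-\mathcal{K})$ is $F^\top$-invariant and orthogonal to $\cG$. If it is nonzero, its complexification contains an eigenvector of $F^\top$, which violates (a). Hence $\mathcal{K}$ is pointed and has a compact convex base $\{q\in\mathcal{K}\mid b^\top q=1\}$. As $F$ is invertible, $q\mapsto F^\top q/(b^\top F^\top q)$ maps this base continuously into itself. A fixed point is an eigenvector in $\mathcal{K}$ with a positive eigenvalue, which violates (b).
\end{proof}

\subsection{Exact steering with non-convex inputs}

We can now solve \eqref{sum}.

\begin{proposition}
\label{p:cover}
Let $F\in\R^{d\times d}$ be invertible and let $L,\sigma>0$. There are an integer $\nu$ and a $\mu>0$ with the following property. Suppose that $\gamma:\R^\ell\to\R^d$ is continuous and that $\{\gamma(y)/a\mid|y|\leq a\}$ is admissible for each $a>0$. Then for every $\eta\in\R^d$, equation \eqref{sum} has a solution with $|y_t|\leq\mu|\eta|$ for all $t$.
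\end{proposition}

\begin{proof}
Take $\tau$ and $\beta$ from Lemma~\ref{l:directions}, let $L':=L\sum_{t<\tau}|F^t|$, and fix an integer
$$
N\geq4L'd^2/\beta.
$$
Apply Lemma~\ref{l:balance} to $M_j:=F^{(j-1)\tau}$, $j=1,\dots,N$. The resulting $a_j$, $S$ and $Z_j$ do not depend on $\gamma$. Let $\cY_j$ be the set of $v=(y_0,\dots,y_{\tau-1})$ with all $|y_t|\leq a_j$, and define
$$
f_j(v):=SM_j\sum_{t<\tau}F^t\gamma(y_t)=Z_j\sum_{t<\tau}F^t\frac{\gamma(y_t)}{a_j}.
$$
The image of $f_j$ has diameter at most $\delta:=2L'\sqrt{d/N}$. By the choice of $N$, we have $d\delta\leq\frac\beta2\sqrt{N/d}$. On the other hand, Lemma~\ref{l:directions} gives $h_j(q)\geq\beta|Z_j^\top q|$. For $|q|=1$ we obtain
$$
\sum_jh_j(q)\geq\beta\,\frac{\sum_j|Z_j^\top q|^2}{\max_j|Z_j|}\geq\beta\sqrt{N/d}.
$$
By Lemma~\ref{l:holes}, every vector of norm less than $\frac\beta2\sqrt{N/d}$ is of the form $\sum_jf_j(v_j)$.

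Fix $b>0$ with $b|S|<\frac\beta2\sqrt{N/d}$ and put $\nu:=N\tau$. Applying the above to $S\eta$ shows that for $|\eta|=b$, equation \eqref{sum} has a solution with $|y_t|\leq\max_ja_j$. For general $\eta\neq0$, let $s:=|\eta|/b$. The function $y\mapsto\gamma(sy)/s$ satisfies the same hypotheses as $\gamma$, and we apply the result to this function and to $\eta/s$. This proves the claim with $\mu:=\max_ja_j/b$. The case $\eta=0$ is trivial, because the hypotheses force $\gamma(0)=0$.
\end{proof}

\subsection{Proof of Theorem~\ref{t:hautus}}

We use three subspaces from geometric control theory \cite[Ch.~7 and 8]{TSH}, all associated with the linear system $(A,B,C)$. The first, $\cV$, consists of the initial states for which some input keeps the output zero for all time. The second, $\cT$, is the smallest subspace with $\im B\subseteq\cT$ and $A(\cT\cap\ker C)\subseteq\cT$. The third is $\cR:=\cV\cap\cT$. We need the standard fact that $\cR$ is the largest controllability subspace in $\ker C$. In particular, there is a $K$ such that $A+BK$ leaves $\cV$ and $\cR$ invariant and is nilpotent on $\cR$.

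\begin{proof}[Proof of (iii)$\Rightarrow$(i)]
The first two steps adapt the reduction used in \cite{conewise}. All constants below depend only on $A,B,C,E,L$ and $\sigma$.

\emph{Step 1: the zero dynamics.} Let $P$ have full row rank and $\ker P=\cT$. Then $PB=0$. Since $PA$ vanishes on $\ker P\cap\ker C$, we have $PA=F_0P+GC$ for some $F_0$ and $G$. After a change of basis,
$$
P=\begin{bmatrix}P_1\\P_2\end{bmatrix},\quad
F_0=\begin{bmatrix}F_1&0\\0&F_2\end{bmatrix},\quad
G=\begin{bmatrix}G_1\\G_2\end{bmatrix},
$$
where $F_2$ is Schur and all eigenvalues of $F_1$ have modulus at least one. Blocks may be void. Along trajectories of \eqref{sys}, the variable $\eta:=P_1x$ satisfies
\begin{equation}
\label{eta}
\eta(t+1)=F_1\eta(t)+\gamma(y(t)),
\end{equation}
where $\gamma(y):=G_1y+P_1E\phi(y)$.

Suppose that $q^*F_1=\lambda q^*$ and $|P_1^\top q|=1$. Then $(\lambda,P_1^\top q,G_1^\top q)$ is a zero triple with $\psi=q^*\gamma$. Since $P_1^\top$ is injective, (iii) implies that $F_1$ and $\gamma$ satisfy the hypotheses of Proposition~\ref{p:cover}, with modified constants $L$ and $\sigma$. Let $\nu$ and $\mu$ be as in that proposition. If $F_1$ is void, take $\nu=0$.

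\emph{Step 2: assigning the output.} Let $R(z)$ be a real rational right inverse of $C(zI-A)^{-1}B$, and choose $r\geq1$ such that $z^{-r}R(z)$ is proper. Let $e$ be a sequence with $e(t)=0$ for $t<r$. Feeding $e(\cdot+r)$ into $z^{-r}R(z)$ gives an input $u$ whose zero-state response through $(A,B,C)$ is $e$. Each $u(t)$ is a fixed linear function of $e(0),\dots,e(t+r)$.

Fix $x(0)$, and let $y^0$ be the output of \eqref{sys} for zero input. Let $y$ be \emph{any} sequence with $y(t)=y^0(t)$ for $t<r$. Then
$$
e(t):=y(t)-CA^tx(0)-\sum_{s<t}CA^{t-1-s}E\phi(y(s))
$$
vanishes for $t<r$. Let $u$ be the corresponding input. The solution of $x(t+1)=Ax(t)+Bu(t)+E\phi(y(t))$ then satisfies $Cx(t)=y(t)$ for all $t$. It is therefore a trajectory of \eqref{sys} with the prescribed output.

\emph{Step 3: steering.} By \eqref{eta}, $\eta(r)$ is determined by $x(0)$ alone, and its norm is at most a constant times $|x(0)|$. Let $t_1:=r+\nu$. By Proposition~\ref{p:cover}, we can choose $y(r),\dots,y(t_1-1)$ of norm at most $\mu|F_1^\nu\eta(r)|$ such that
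$$
\eta(t_1)=F_1^\nu\eta(r)+\sum_{t<\nu}F_1^t\gamma(y(t_1-1-t))=0.
$$
Put $y(t):=0$ for $t\geq t_1$ and apply Step 2. Up to time $t_1$, the state and the input are bounded by a constant times $|x(0)|$. From $t_1$ on, both $y$ and $\phi(y)$ vanish. Hence
$$
x(t_1)\in\cV_0:=\cV\cap\ker P_1.
$$

From time $t_1$ on, we replace the input by $u=Kx$. On $\cV$ we have $Cx=0$, so the nonlinearity is inactive and $P(A+BK)x=F_0Px$. Thus $\cV_0$ is invariant under $A+BK$. The kernel of $P_2$ on $\cV_0$ is $\cR$, so the map induced by $A+BK$ on $\cV_0/\cR$ is similar to a restriction of $F_2$. On $\cR$ the map $A+BK$ is nilpotent. It is therefore Schur on $\cV_0$, which proves \eqref{decay}.
\end{proof}

\begin{proof}[Proof of (i)$\Rightarrow$(iii)]
Let $c_1:=c|C|$. By compactness of the set of zero triples, $|\psi(y)|\leq L_1|y|$ with one constant $L_1$ for all triples. Choose $\tau\geq1$ such that $L_1\rho^\tau/(1-\rho)\leq1/(4c_1)$.

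Fix $a>0$ and a triple with $|\lambda|\geq1$. If $|x(0)|=a/c_1$, then a trajectory satisfying \eqref{decay} has $|y(t)|\leq\rho^ta$. Since $\lambda^{-t}p^*x(t)\to0$, the identity \eqref{mode} gives
$$
-p^*x(0)=\sum_{t=0}^\infty\lambda^{-t-1}\psi(y(t)).
$$
The terms with $t\geq\tau$ contribute at most $a/(4c_1)$ in modulus. Take $x(0)$ parallel to the longer of $\re p$ and $\imag p$. Then $|p^*x(0)|\geq a/(2c_1)$, so one of the first $\tau$ terms has modulus at least $a/(4c_1\tau)$. This proves \eqref{H1} with $\sigma:=1/(4c_1\tau)$.

For a positive triple, take $x(0)=-ap/c_1$. Then one of the first $\tau$ terms is at least $\sigma a$. As $0<\lambda^{-t-1}\leq1$, this proves \eqref{H2}.
\end{proof}

\begin{proof}[Proof of (i)$\Leftrightarrow$(ii)]
Only (i)$\Rightarrow$(ii) needs an argument, and it is a standard one. Let $V(x)$ be the infimum of $\sum_t(|x(t)|+|u(t)|)$ over all trajectories starting at $x$. Then $|x|\leq V(x)\leq c_2|x|$ with $c_2:=c/(1-\rho)$. Let $\kappa(0):=0$. For $x\neq0$, let $\kappa(x)$ be the first input of a trajectory with cost at most $V(x)+|x|/2$. The next state $x'$ satisfies
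$$
V(x')+|\kappa(x)|\leq V(x)-\tfrac12|x|\leq\big(1-\tfrac1{2c_2}\big)V(x),
$$
which yields \eqref{decay} with new constants.
\end{proof}

\section{Bridging linear and nonlinear stabilizability}
\label{sec:bridge}

\subsection{Aizerman's conjecture for stabilizability}

When the test of Theorem~\ref{t:hautus} is applied to a whole sector, only the linear gains matter.

\begin{theorem}
\label{t:aizerman}
Let $(A,B,C)$ be right-invertible. Then \eqref{sys} is exponentially stabilizable for every $\phi\in\cS$ if and only if $(A+E\Delta C,B)$ is stabilizable for every $\Delta\in\cD$. In this case, $c$ and $\rho$ in \eqref{decay} can be chosen independently of $\phi$.
\end{theorem}

\begin{proof}
The ``only if'' part holds because $\cS$ contains the linear gains. For the ``if'' part, note that a zero triple satisfies $p^*B=0$ and
$$
p^*(A+E\Delta C)=\lambda p^*+(\xi^*+p^*E\Delta)C.
$$
If $|\lambda|\geq1$, the classical Hautus test shows that the row vector $\xi^*+p^*E\Delta$ is nonzero. By compactness, there is a $\sigma>0$ such that it has an entry of modulus at least $\sigma$, for all such triples and all $\Delta=\diag(\delta_1,\dots,\delta_\ell)\in\cD$.

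Fix a triple. The $i$th entry of this vector is an affine function $z_i(\delta_i)$ of $\delta_i$ alone. Choosing each $\delta_i$ to minimize $|z_i|$, we find an index $i$ with $|z_i(\delta)|\geq\sigma$ for \emph{all} $\delta\in[0,1]$.

Let $\phi\in\cS$ and $a>0$, and let $e_i$ be the $i$th unit vector. The sector condition gives $\phi(\pm ae_i)=\pm a\delta_\pm e_i$ with $\delta_\pm\in[0,1]$. Thus
$$
\psi(\pm ae_i)=\pm a\,z_i(\delta_\pm),
$$
which implies \eqref{H1}. If the triple is real, then $z_i$ has constant sign on $[0,1]$. One of the two values is then at least $\sigma a$, which is \eqref{H2}. Theorem~\ref{t:hautus} applies with $L=1$ and with a $\sigma$ that does not depend on $\phi$.
\end{proof}

Right-invertibility cannot be omitted. For $B=0$ the statement would become the discrete-time Aizerman conjecture, which is false \cite{Heath}. Nor can one ask for a single linear gain. In Example~\ref{ex:gap}, all pairs $(A+E\Delta C,B)$ are controllable for every $e>0$, whereas a common linear gain requires $e<1$.

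\subsection{Conewise linear systems}

Suppose next that $\phi$ is continuous and positively homogeneous, that is, $\phi(sy)=s\phi(y)$ for all $s\geq0$. This includes continuous conewise linear systems, and $\phi(y)=\max\{y,0\}$ gives the bimodal ones. Call a zero triple \emph{active} if $\psi$ is not identically zero and, in case the triple is positive, $\psi$ takes a positive value.

\begin{corollary}
\label{c:conewise}
Let $(A,B,C)$ be right-invertible, and let $\phi$ be continuous and positively homogeneous.
\begin{enumerate}
\item[(a)] Every state can be steered to zero asymptotically if and only if all zero triples with $|\lambda|\geq1$ are active. The system is then exponentially stabilizable.
\item[(b)] Every state can be steered to zero in finite time if and only if all zero triples with $\lambda\neq0$ are active.
\item[(c)] Suppose that $\lambda=0$ is not a zero. Then every state can be steered to every state in finite time if and only if all zero triples are active.
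\end{enumerate}
\end{corollary}

\begin{proof}
Necessity follows from \eqref{mode}. If $\psi=0$, then $p^*x(t)=\lambda^tp^*x(0)$. If the triple is positive and $\psi\leq0$, then $x(0)=-p$ gives $p^\top x(t)\leq-\lambda^t$.

For sufficiency, compactness gives \eqref{H1} and \eqref{H2} for $a=1$, with one $\sigma>0$ for all triples in question. Homogeneity extends this to all $a$, and also gives $|\phi(y)|\leq L|y|$ for some $L$. This proves (a). For (b), repeat the proof of (iii)$\Rightarrow$(i), splitting $F_0$ into an invertible $F_1$ and a nilpotent $F_2$. Then $A+BK$ is nilpotent on $\cV_0$.

In (c), $F_0$ is invertible, so $P_1=P$. Moreover, $\left[\begin{smallmatrix}A&B\\C&0\end{smallmatrix}\right]$ has full row rank, so every state has a predecessor in $\ker C$. Going back $n$ steps from the target, we find a state $x'$ from which the target is reached in $n$ steps, with zero output at the first $n$ instants. The subspaces of states that admit $j$ consecutive zero outputs decrease with $j$ and equal $\cV$ for $j\geq n$. Hence $x'\in\cV$. In Step 3 we may steer $\eta(t_1)$ to $Px'$ instead of $0$. Then $x(t_1)-x'\in\cR$. Applying the feedback $K$ to this difference removes it in $n$ steps without affecting the output, so the target is reached at time $t_1+n$.
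\end{proof}

\section{Stabilization of Lur'e systems from data}
\label{sec:data}

\subsection{One condition for exact and noisy data}

We return to Definition~\ref{d:inf}. For $\Delta\in\cD$ and $\lambda\in\Cx$, define
$$
W_\Delta:=W_--\Delta CX_-,\qquad\Pi_\Delta:=I-W_\Delta^+W_\Delta,
$$
$$
Y=Y(\lambda,\Delta):=(X_+-\lambda X_-)\Pi_\Delta.
$$

\begin{theorem}
\label{t:data}
Assume that $(A,B,C)$ is right-invertible for all $(A,B,E)\in\Sigma$. The following statements are equivalent.
\begin{enumerate}
\item[(i)] The data are informative for stabilization.
\item[(ii)] The pair $(A+E\Delta C,B)$ is stabilizable for all $(A,B,E)\in\Sigma$ and all $\Delta\in\cD$.
\item[(iii)] For all $|\lambda|\geq1$, $\Delta\in\cD$ and nonzero $p\in\Cx^n$,
\begin{equation}
\label{test}
p^*(YY^*-\Phi)p+\big|p^*(YY^\top-\Phi)\bar p\big|>0.
\end{equation}
\end{enumerate}
For exact data, (iii) holds if and only if
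\begin{equation}
\label{ranktest}
\rank\begin{bmatrix}X_+-\lambda X_-\\W_\Delta\end{bmatrix}=n+\rank W_\Delta
\end{equation}
for all $|\lambda|\geq1$ and $\Delta\in\cD$.
\end{theorem}

The proof uses the following fact, which is a special case of \cite[Thm.~3.4]{QMI}. We include a short proof.

\begin{lemma}
\label{l:lift}
Let $Q$ and $\Theta$ be real matrices, with $Q$ of full row rank. Suppose that $R:=QX_+-\Theta H$ satisfies $RR^\top\leq Q\Phi Q^\top$. Then $Q\begin{bmatrix}A&B&E\end{bmatrix}=\Theta$ for some $(A,B,E)\in\Sigma$.
\end{lemma}

\begin{proof}
Let $\Pi:=I-H^+H$ and $D_0:=X_+\Pi=D_s\Pi$. Then $\Psi:=\Phi-D_0D_0^\top\geq0$. Since $R\Pi=QD_0$, the matrix $R_1:=R(I-\Pi)$ satisfies $R_1R_1^\top\leq Q\Psi Q^\top$. Hence $R_1=Q\Psi^{1/2}\Gamma$ for a real $\Gamma$ with $|\Gamma|\leq1$. The matrix
$$
D:=D_0+\Psi^{1/2}\Gamma(I-\Pi)
$$
satisfies $DD^\top\leq\Phi$, $QD=R$ and $(X_+-D)\Pi=0$. Thus $X_+-D=ZH$ for some $Z$, and $QZH=\Theta H$. Now take $\begin{bmatrix}A&B&E\end{bmatrix}:=Z+Q^+(\Theta-QZ)$.
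\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:data}]
\emph{(i)$\Rightarrow$(ii).} Let $(A,B,E)\in\Sigma$ and $\Delta=\diag(\delta_1,\dots,\delta_\ell)\in\cD$. Choose $h>0$ smaller than the modulus of every nonzero entry of $CX_-$. Let $\phi_i$ interpolate linearly between the measured points of channel $i$ and the two points $\pm(h,\delta_ih)$, and let it be constant beyond the outermost points. Then $\phi$ belongs to $\cS_0$, is consistent, and equals $\Delta y$ near the origin. By \eqref{decay}, trajectories with small $x(0)$ never leave this linear region and converge to zero. Hence $(A+E\Delta C,B)$ is stabilizable.

\emph{(ii)$\Rightarrow$(i).} We combine Theorem~\ref{t:aizerman} with a search through a list of candidate controllers. Such searches are classical in adaptive control \cite{Martensson,FuBarmish}; see \cite{Shakouri} for a recent use with sets of linear systems.

Equip $\cS_0$ with the distance $\sup_{y\neq0}|\phi(y)-\phi'(y)|/|y|$. Each ratio $\phi_i(s)/s$ extends continuously to the compact half-lines $[0,\infty]$ and $[-\infty,0]$. On each of them it is a uniform limit of piecewise linear functions with values in $[0,1]$, finitely many rational vertices and a constant tail. Therefore $\cS_0$ is separable, and its Lipschitz members are dense. In particular, $\Omega:=\Sigma\times\cS_0$ is a separable metric space.

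Fix a model $\omega=(A,B,E,\phi)\in\Omega$. Take $c$ and $\rho$ from Theorem~\ref{t:aizerman}, and choose $N$ with $c\rho^N\leq\frac14$. For each initial state, select the first $N$ inputs of a trajectory that satisfies \eqref{decay}. We call this selection the \emph{plan} of $\omega$.

We claim that this plan gives $|x(N)|\leq\frac12|x(0)|$ for all initial states and all models in a neighborhood of $\omega$. If not, there are models $\omega_j\to\omega$ and initial states $x_j\neq0$ for which it fails. Let $e_j(t)$ be the distance between the resulting states of $\omega_j$ and $\omega$, divided by $|x_j|$. For $t\leq N$, both states and the input are bounded by a constant times $|x_j|$. Given $\varepsilon>0$, a Lipschitz approximation of $\phi$ yields
$$
|\phi(y')-\phi(y)|\leq L_\varepsilon|y'-y|+\varepsilon(|y|+|y'|).
$$
So if $e_j(t)\to0$, then $\limsup_je_j(t+1)\leq c'\varepsilon$, with $c'$ independent of $\varepsilon$. Since $e_j(0)=0$, induction gives $e_j(N)\to0$. This contradicts $e_j(N)>\frac14$ and proves the claim.

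Because $\Omega$ is a separable metric space, it is covered by the neighborhoods of a sequence of models $\omega^1,\omega^2,\dots$. The controller starts with $i=1$ and repeats the following. It applies the plan of $\omega^i$ to the current state. If the norm of the state has not been at least halved at the end of this block, it increases $i$ by one.

Suppose that the plant lies in the neighborhood of $\omega^k$. Then $i$ never exceeds $k$, so at most $k-1$ blocks fail. The lengths of the blocks are bounded. Within each block, the state and the input are bounded by a fixed multiple of the norm of the state at its start. All other blocks halve this norm. This proves \eqref{decay}, with constants that do not depend on $x(0)$.

\emph{(ii)$\Leftrightarrow$(iii).} Given $\lambda$, $\Delta$ and $p$, put
$$
Q:=\begin{bmatrix}\re p^*\\\imag p^*\end{bmatrix},\qquad
R:=\begin{bmatrix}\re(p^*Y)\\\imag(p^*Y)\end{bmatrix},
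$$
and $J:=RR^\top-Q\Phi Q^\top$. The left-hand side of \eqref{test} equals $J_{11}+J_{22}+|J_{11}-J_{22}+2\mathrm{i}J_{12}|$, which is twice the largest eigenvalue of $J$. Thus \eqref{test} fails if and only if
\begin{equation}
\label{fail}
RR^\top\leq Q\Phi Q^\top.
\end{equation}

Suppose that (ii) fails. Then $p^*(A+E\Delta C)=\lambda p^*$ and $p^*B=0$ for some $(A,B,E)\in\Sigma$, $\Delta\in\cD$, $|\lambda|\geq1$ and $p\neq0$. With the noise matrix $D$ of this model,
$$
p^*(X_+-\lambda X_-)=p^*EW_\Delta+p^*D.
$$
Multiplication by $\Pi_\Delta$ gives $R=QD\Pi_\Delta$, which implies \eqref{fail}.

Conversely, suppose that \eqref{fail} holds for some $|\lambda|\geq1$, $\Delta\in\cD$ and $p\neq0$. By the definition of $Y$, there is a real $M$ such that
\begin{equation}
\label{realform}
R=QX_+-\Lambda QX_--MW_\Delta,
\end{equation}
where $\Lambda:=\left[\begin{smallmatrix}\re\lambda&-\imag\lambda\\\imag\lambda&\re\lambda\end{smallmatrix}\right]$ has the eigenvalues $\lambda$ and $\bar\lambda$.

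We may assume that $Q$ has full row rank. Indeed, if $Q$ has rank one, we can make $p$ real by a unimodular factor, which does not affect \eqref{test}. Then \eqref{fail} forces the second row of $R$ to vanish, so $(\imag\lambda)\,p^\top X_-\Pi_\Delta=0$. Either $\lambda$ is real, or $p^\top Y$ does not depend on $\lambda$ and we replace $\lambda$ by $1$. In both cases \eqref{fail} and \eqref{realform} hold with the single rows $Q=p^\top$ and $R=p^\top Y$, and with $\Lambda=\lambda$.

Now apply Lemma~\ref{l:lift} with $\Theta:=\begin{bmatrix}\Lambda Q-M\Delta C&0&M\end{bmatrix}$. It gives $(A,B,E)\in\Sigma$ with $Q(A+E\Delta C)=\Lambda Q$ and $QB=0$. Hence (ii) fails.

Finally, for $\Phi=0$ the inequality \eqref{test} says that $p^*Y\neq0$. This holds for all $p\neq0$ exactly when the rows of $X_+-\lambda X_-$ are independent modulo the row space of $W_\Delta$, which is \eqref{ranktest}.
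\end{proof}

Theorem~\ref{t:data} requires neither a Slater condition nor full rank of $H$. Without a nonlinearity, \eqref{ranktest} becomes the data-based Hautus test $\rank(X_+-\lambda X_-)=n$ of \cite{informativity}. For fixed $\lambda$ and $\Delta$, the matrix inequality $YY^*>\Phi$ implies \eqref{test} for all $p\neq0$, and for real $\lambda$ the two are equivalent. In Example~\ref{ex:gap}, all exact data with $H$ of full row rank are informative, for every $e\geq1$, although the LMI of \cite{Finsler} is never feasible.

The assumption of right-invertibility can also be verified from data. Let $\Pi'$ be the orthogonal projector onto $\ker X_-\cap\ker W_-$. If $v^\top CB=0$ for a model in $\Sigma$, then $v^\top CX_+\Pi'=v^\top CD\Pi'$. The inequality
$$
C(X_+\Pi'X_+^\top-\Phi)C^\top>0
$$
is therefore sufficient, as it forces $CB$ to have full row rank.

In the setting of \cite{Finsler}, where $\ell=1$ and $\Phi=0$, there is an exact test. Let $\cP_0:=\R^{1\times n}$ and
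$$
\cP_{j+1}:=\{v\in\R^{1\times n}\mid vX_+\in\cP_jX_-+\R W_-\}.
$$
These subspaces decrease and are constant from $j=n$ on. \emph{The assumption holds if and only if $C\notin\cP_n$.} Indeed, suppose that a model in $\Sigma$ has $CA^kB=0$ for all $k$. By induction, every $\cP_j$ then contains the span of the rows $CA^k$. Conversely, let $0\neq C\in\cP_n$, and let the rows of $Q$ be a basis of $\cP_n$. Then $QX_+=\Lambda QX_-+MW_-$ for some $\Lambda$ and $M$. Lemma~\ref{l:lift} gives a model with $QA=\Lambda Q$ and $QB=0$, and its transfer function is zero.

\subsection{Control without adaptation}

The controller of Theorem~\ref{t:data} keeps learning in closed loop, and its transients may be large. If a Lipschitz constant is known and the samples of $\phi$ are well spread, a fixed controller achieves semiglobal practical stabilization. This relies on the uniformity of the constants in Theorem~\ref{t:aizerman}.

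\begin{proposition}
\label{p:finite}
Let the data be exact with $H$ of full row rank, so that they determine $(A_s,B_s,E_s)$. Assume that $(A_s,B_s,C)$ is right-invertible, that \eqref{ranktest} holds for all $|\lambda|\geq1$ and $\Delta\in\cD$, and that $\phi_s\in\cS$ is $L$-Lipschitz. There are $N$, $c_1$ and $\varepsilon>0$, depending only on $A_s,B_s,E_s,C$ and $L$, with the following property.

Let $0<r_0<r_1$. Suppose that for each $i$, every $s$ with $\varepsilon r_0\leq|s|\leq c_1r_1$ lies within $\varepsilon|s|$ of an entry of the $i$th row of $CX_-$. Then there is one map from $x(0)$ to $u(0),\dots,u(N-1)$ such that
$$
|x(N)|\leq\tfrac12\max\{|x(0)|,r_0\}
$$
for all $|x(0)|\leq r_1$ and all consistent $L$-Lipschitz $\phi\in\cS$.
\end{proposition}

\begin{proof}
Let $\hat\phi_i$ interpolate linearly between the measured points of channel $i$ and the origin, and let it be constant beyond them. Then $\hat\phi\in\cS$ is $L$-Lipschitz. Use the plan of $(A_s,B_s,E_s,\hat\phi)$, with $c\rho^N\leq\frac14$ and $c_1:=c|C|$. By Theorem~\ref{t:aizerman}, these constants do not depend on $\hat\phi$.

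Every component $s$ of a planned output satisfies $|s|\leq c_1|x(0)|$. The error $|\phi_i(s)-\hat\phi_i(s)|$ is at most $2L\varepsilon|s|$ if $|s|\geq\varepsilon r_0$, and at most $\varepsilon r_0$ otherwise. The distance $e(t)$ between the actual and the planned state therefore obeys
$$
e(t+1)\leq(|A_s|+L|E_s||C|)e(t)+c_3\varepsilon\max\{|x(0)|,r_0\},
$$
with $e(0)=0$ and $c_3:=|E_s|(2Lc_1+\sqrt\ell)$. For $\varepsilon$ small enough, $e(N)\leq\frac14\max\{|x(0)|,r_0\}$, which proves the claim.
\end{proof}

Applied repeatedly, this controller steers the ball of radius $r_1$ into the ball of radius $r_0$, to which the state then returns every $N$ steps. The sampling condition is met by a geometric grid of $O(1+\log(r_1/r_0))$ points per channel.

\end{document}
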